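# Linear convergence of single-sample SGD on strongly convex sums with full-rank gradient noise

Claude

*Autonomous unpublished manuscript*

**Keywords:** Stochastic gradient; Importance sampling; Line-search; Polyak step-size; Linear convergence

## Abstract

Stochastic Gradient Descent (SGD) with automatic step-size selection is known to converge linearly under interpolation. Without interpolation, a linear rate is usually obtained by correcting the search direction or enlarging the mini-batch. We show that choosing the sample and the step-size can be enough.

We give a rule that reads only loss values and gradient norms, stores three scalars per example, and requires upper bounds on the Lipschitz constants of the gradients. Its passes over the losses are included in the iteration count. On a strongly convex sum of smooth functions, it makes single-sample SGD converge linearly whenever the component gradients at the minimizer all vanish or span the whole space. For every other configuration of these gradients and every bound on the step-sizes, there is a problem on which no choice of samples and step-sizes beats the rate $k^{-2}$. In particular, SGD started at the origin converges linearly for regularized logistic regression on every dataset that is not linearly separable. We also treat non-convex sums and give a local variant for large datasets.

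## 1. Introduction

We study the finite-sum problem

$$\min_{w\in\mathbb R^d}F(w):=\frac1n\sum_{i=1}^n f_i(w),\tag{1}$$

where $f_i$ is the smooth loss of the $i$th example, and the SGD iteration

$$w_{k+1}=w_k-\eta_k\nabla f_{i_k}(w_k),\qquad \eta_k\ge0.\tag{2}$$

A method of this form has two degrees of freedom, the index $i_k$ and the step-size $\eta_k$. Camellini, Crisci, De Magistris and Franchini [1] adapt both. They draw $i_k$ from a table of past gradient norms, following [2], and compute $\eta_k$ by an Armijo line-search on the sampled loss. They obtain convergence to a neighborhood of the optimal value, observe persistent oscillations, and suggest growing mini-batches as a remedy. This raises a basic question: can the choice of $i_k$ and $\eta_k$, based on scalar information alone, remove the oscillations and preserve a linear rate?

There are three established routes to a linear rate. One can enlarge the mini-batch [3], or correct the direction as in SVRG and SAGA [4,5]. One can also assume *interpolation*, meaning that every $\nabla f_i$ vanishes at the minimizer $w^*$ [6,7].

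Without interpolation, the guarantees for sampled Armijo and Polyak steps contain a residual term [1,7,8]. The modifications that remove it converge sublinearly [9–11]. Shuffling gives an optimality gap of order $k^{-2}$ up to logarithms [12], and with a constant step-size no choice of permutations improves this order in the worst case [13].

Faster rates are known in special situations. Exponentially good permutations exist in dimension one [14], and a teacher who knows $w^*$ can steer SGD exponentially fast [15]. For regularized linear models, SDCA [16] converges linearly with one scalar per example, by moving along the data vectors with steps of either sign. To our knowledge, no implementable rule for (2) was known to converge linearly on general smooth components without interpolation.

**First contribution.** We construct such a rule and determine when it can exist. Let $F$ be strongly convex and let $\varrho$ be the dimension of the span of $\nabla f_1(w^*),\dots,\nabla f_n(w^*)$. Equivalently, $\varrho$ is the rank of the gradient noise covariance at $w^*$.

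- If $\varrho=0$ or $\varrho=d$, Algorithm 1 converges linearly from every starting point (Theorem 1). Its only problem-dependent inputs are upper bounds on the smoothness constants.
- If $0<\varrho<d$, then for any bound on the step-sizes there is a problem with the same gradients at $w^*$ on which, from a suitable start, every trajectory of (2) has gap $\Omega(k^{-2})$ (Theorem 3).

Interpolation is therefore one of two regimes that guarantee a linear rate. The other is its opposite, in which noise is present in every direction.

**Second contribution.** We extend the construction in two ways. For non-convex sums with a compact level set and full rank at the stationary points, Algorithm 1 reaches $\|\nabla F\|\le\varepsilon$ in $O(\varepsilon^{-2})$ expected iterations (Theorem 2). The general bounds are $O(\varepsilon^{-4})$ for independent sampling and $O(\varepsilon^{-3})$ for reshuffling [12]. For strongly convex components with full-rank noise and known constants, a variant started near $w^*$ halves the error with high probability in $5n$ iterations plus a term independent of $n$ (Theorem 4).

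Section 2 recalls the ingredients, and Section 3 presents the algorithms. Section 4 contains the convergence theory, which Section 5 applies to test problems from [1]. Section 6 concludes.

## 2. SGD algorithms with scalar feedback

### 2.1. SGD-AIS with line-search

SGD with Adaptive Importance Sampling (SGD-AIS) [2] stores the last observed gradient norm $\pi_i$ of each example and samples with probabilities

$$p_i=\alpha\frac{\pi_i}{\sum_j\pi_j}+(1-\alpha)\frac1n.\tag{3}$$

In [1], the step-size is then found by backtracking on the sampled loss. Both decisions depend only on scalars. We keep this restriction.

**Definition 1.** A method has *scalar feedback* if, at iteration $k$, it chooses $i_k$, observes only $f_{i_k}(w_k)$ and $\|\nabla f_{i_k}(w_k)\|$, chooses $\eta_k\ge0$, and applies (2). An iteration used only for observation, with $\eta_k=0$, is called a *reading*.

Such a method cannot store or add gradients, average iterates, or reset to an earlier point. All our iteration counts include the readings.

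### 2.2. Polyak steps with targets

Write $t_+=\max\{t,0\}$. Given a target $s_i$ for the $i$th loss and a number $P>0$ with $P\ge\|\nabla f_i(z)\|$, consider the step

$$z^+=z-\frac{(f_i(z)-s_i)_+}{P^2}\nabla f_i(z).\tag{4}$$

Expanding the square gives the following standard fact.

**Property 1.** *If $\langle\nabla f_i(z),z-u\rangle\ge f_i(z)-s_i$, then*

$$\|z^+-u\|^2\le\|z-u\|^2-(f_i(z)-s_i)_+^2/P^2.$$

This is the basis of randomized methods for systems of inequalities, which converge linearly under an error bound [17,18]. The ideal but unavailable targets $s_i=f_i(w^*)$ are studied in [19]. Methods that learn targets appear in [19,20], without a linear rate to the exact solution in the absence of interpolation.

## 3. Proposed SGD-AIS variants

### 3.1. Splitting the Armijo condition among the examples

The Armijo condition $F(z)\le F(w)-(1-c)\tau\|\nabla F(w)\|^2$ is the average of the $n$ inequalities

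$$f_i(z)\le f_i(w)-\tau\langle\nabla f_i(w),\nabla F(w)\rangle+c\tau\|\nabla F(w)\|^2.\tag{5}$$

Some of these allow the loss to increase. For small $\tau$ they all hold at $z=w-\tau\nabla F(w)$. Hence (5) is consistent even when the losses have no common minimizer, and steps of the form (4) can solve it.

The right-hand sides can be measured with scalar feedback. A sweep of short, equal steps moves the iterate approximately along $-\nabla F(w)$, and the resulting change in $f_i$ reveals the inner product. The relation between loss changes and gradient inner products is also used in [21]. Extrapolating a short run of small steps is the idea of projective integration [22] and of server step-sizes [23]. Those methods extrapolate the iterate, whereas we extrapolate the losses.

Let $\nabla f_i$ be $L_i$-Lipschitz, with $L_i>0$, and set

$$L=\frac1n\sum_iL_i,\qquad \ell_i=\frac{L_i}{L},\qquad\tau=\frac1{40L}.$$

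A bar denotes an average over $i$.

> **Algorithm 1. SGD-AIS with a split Armijo condition**
>
> **Require:** $w_0$; the constants $L_i$; any tolerance $\xi=\xi_0>0$.
>
> **for** stage $t=0,1,\dots$ **do**
>
> 1. At the current iterate $w$, read $a_i=f_i(w)$ and $\pi_i=\|\nabla f_i(w)\|$ for all $i$.
> 2. Set $h=\tau\xi/\max\{\xi,\bar\pi\}$. For $i=1,\dots,n$, take a step (2) on $f_i$ with step-size $h/n$. Call the result $w'$.
> 3. Read all $f_i(w')$ and set $\delta_i=(a_i-f_i(w'))/h$.
> 4. If $\bar\delta<\xi^2$, halve $\xi$ and start the next stage.
> 5. Otherwise set $s_i=a_i-\tau\delta_i+\ell_i\tau\bar\delta/20$ and $P_i=\pi_i+\ell_i\bar\pi$.
> 6. Repeat the following round, where $z$ is the current iterate.
>    - With probability $1/n$, read all $f_i(z)$ and, if $F(z)\le\bar a-\tau\bar\delta/4$, start the next stage.
>    - Draw $i$ with probability $P_i/\sum_jP_j$ and take the step (4) with $P=P_i$.

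The points $w$ and $w'$ are not stored. When the $L_i$ are equal, the sampling distribution is (3) with $\alpha=1/2$.

### 3.2. A variant that sweeps a mini-batch

Algorithm 1 sweeps the whole dataset for each set of targets. Most of these sweeps can be replaced by sweeps over a sampled list $\mathcal N$, corrected by one scalar per example. The correction is a scalar version of those in SVRG [4] and DANE [24]. Every step still uses one example.

For lists of indices $\mathcal N$ and $I$, the procedure $\mathrm{Probe}(\mathcal N,I)$ reads $a_i=f_i(w)$ for $i\in I$ at the current point $w$. It then takes one step of size $h/|\mathcal N|$ on each element of $\mathcal N$, reaching $w'$, and reads $\delta_i=(a_i-f_i(w'))/h$ for $i\in I$. It costs $|\mathcal N|+2|I|$ iterations.

> **Algorithm 2. One stage with mini-batch sweeps**
>
> **Require:** $L,\Gamma,h,U,m,J,K$ as in Theorem 4.
>
> 1. Draw a list $\mathcal N$ of $m$ independent uniform indices.
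> 2. With $I=(1,\dots,n)$, run $\mathrm{Probe}(I,I)$ and then $\mathrm{Probe}(\mathcal N,I)$. Let $c_i$ be the first value of $\delta_i$ minus the second.
> 3. Repeat the following round $J$ times.
>    - Draw a list $I$ of $K$ independent uniform indices and run $\mathrm{Probe}(\mathcal N,I)$.
>    - For each $i$ in $I$ in turn, take the step (4) with $P=\Gamma$ and $s_i=a_i-(\delta_i+c_i)/L+14U$.

## 4. Convergence results

We use the first two assumptions of [1] throughout.

**Assumption 1.** $F^*:=\inf F>-\infty$.

**Assumption 2.** Each $\nabla f_i$ is $L_i$-Lipschitz. Consequently $F$ is $L$-smooth and

$$|f_i(z)-f_i(w)-\langle\nabla f_i(w),z-w\rangle|\le\tfrac{L_i}2\|z-w\|^2.\tag{6}$$

**Definition 2.** Let

$$G(w)=\frac1n\sum_i\|\nabla f_i(w)\|,\qquad S(w)=\min_{\|u\|=1}\frac1n\sum_i|\langle\nabla f_i(w),u\rangle|,$$

$$\nu(w)=\frac{\|\nabla F(w)\|+S(w)}{G(w)},$$

with $\nu(w)=1$ if $G(w)=0$.

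Without $S$, a lower bound on $\nu(w)$ would be a strong growth condition of the kind used in [6]. The additional term $S(w)$ is positive exactly when the component gradients at $w$ span $\mathbb R^d$.

**Notation 1.** Stage $t$ of Algorithm 1 starts at $w^{(t)}$ with tolerance $\xi_t$. We put

$$\Psi_t=F(w^{(t)})-F^*+\tau\xi_t^2,\qquad\Omega=\{w:F(w)-F^*\le\Psi_0\},\qquad\nu=\inf_{w\in\Omega}\nu(w).$$

Within a stage we write $g_i=\nabla f_i(w)$, $g=\nabla F(w)$ and $v=(w-w')/h$. A stage is *short* if it ends at line 4 and *long* otherwise.

We first quantify what the sweep measures. The next three lemmas do not require convexity.

**Lemma 1.** *The iterates of line 2 lie within distance $\frac{40}{39}\tau\xi$ of $w$, and*

$$|\delta_i-\langle g_i,v\rangle|\le\ell_i\|v\|^2/80.\tag{7}$$

*In a short stage, $\|g\|\le1.05\,\xi$ and $F(w')\le F(w)+\tau\xi^2/78$. In a long stage, $v\neq0$ and*

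$$\|v-g\|\le0.03\|v\|,\qquad\big|\bar\delta-\|v\|^2\big|\le0.04\|v\|^2.\tag{8}$$

**Proof.** Let $D$ be the largest distance from $w$ during the sweep. The $i$th gradient used differs from $g_i$ by at most $L_iD$, so

$$D\le h\bar\pi+hLD\le\tau\xi+D/40.$$

This gives the bound on $D$, and also $\|v-g\|\le LD\le\xi/39$.

Inequality (7) follows from (6) at $z=w-hv$, since $h\le\tau$. Averaging it,

$$\big|\bar\delta-\|v\|^2\big|\le\frac{\|v\|^2}{80}+\frac{\xi\|v\|}{39}\le\frac{\|v\|^2}{39}+\frac{\xi^2}{78}.\tag{9}$$

If $\bar\delta<\xi^2$, then (9) gives $\|v\|^2\le\frac{79}{76}\xi^2$, so $\|g\|\le1.05\,\xi$. It also gives $F(w')-F(w)=-h\bar\delta\le\tau\xi^2/78$.

If $\bar\delta\ge\xi^2$, then (9) gives $\xi^2\le\frac{80}{77}\|v\|^2$. Substituting this into $\|v-g\|\le\xi/39$ and into (9) proves (8). □

The next lemma shows that the inner loop is well defined and bounds its length.

**Lemma 2.** *Consider a long stage, and put $w^+=w-\tau v$ and $r=\tau\|v\|$. All iterates of line 6 lie in the closed ball $\mathcal B$ with center $w^+$ and radius $r$, and a step on $f_i$ has step-size at most $1/L_i$. From any point of $\mathcal B$, the loop ends after at most $2n+128\,\nu(w)^{-2}$ iterations in expectation.*

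**Proof.** Let $Q=\tau\|v\|^2=r\|v\|$, so that $L_ir^2=\ell_iQ/40$. Let $\hat a_i=a_i-\tau\langle g_i,v\rangle$. By (7) and (8),

$$0.035\,\ell_iQ\le s_i-\hat a_i\le0.065\,\ell_iQ.\tag{10}$$

Fix $z\in\mathcal B$, and write $e=z-w^+$ and $\psi_i=f_i(z)-s_i$. Note that $\|z-w\|\le2r$ and $\|v\|\le\|g\|/0.97\le\bar\pi/0.97$.

*No step increases the distance to $w^+$.* By (6), $f_i(w^+)\le\hat a_i+L_ir^2/2$. Using (6) again and then (10),

$$\langle\nabla f_i(z),e\rangle\ge f_i(z)-f_i(w^+)-\tfrac{L_i}2r^2\ge f_i(z)-\hat a_i-L_ir^2\ge\psi_i.$$

Moreover, $\|\nabla f_i(z)\|\le\pi_i+2L_ir=\pi_i+\ell_i\|v\|/20\le P_i$. By Property 1, a step on $f_i$ reduces $\|e\|^2$ by at least $(\psi_i)_+^2/P_i^2$. Since $w'\in\mathcal B$, the loop stays in $\mathcal B$.

The same inequalities give $\psi_i\le P_ir$. The step-size is therefore at most $r/P_i\le\tau/(0.97\,\ell_i)\le1/L_i$.

Since $\sum_iP_i=2n\bar\pi$, the Cauchy–Schwarz inequality shows that the expected reduction of $\|e\|^2$ is at least

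$$\frac1{2n\bar\pi}\sum_i\frac{(\psi_i)_+^2}{P_i}\ge\frac1{4\bar\pi^2}\Big(\frac1n\sum_i(\psi_i)_+\Big)^2.\tag{11}$$

*The reduction is large when the exit condition fails.* Call $z$ *bad* if $F(z)>F(w)-\tau\bar\delta/4$. As $\bar s=F(w)-0.95\,\tau\bar\delta$, a bad point satisfies

$$\bar\psi\ge0.7\,\tau\bar\delta\ge0.67\,Q.$$

By (6), $|f_i(z)-\hat a_i-\langle g_i,e\rangle|\le2L_ir^2=0.05\,\ell_iQ$. Together with (10), this gives

$$|\psi_i-\langle g_i,e\rangle|\le0.12\,\ell_iQ.\tag{12}$$

Averaging (12) yields $\langle g,e\rangle\ge0.55\,Q$. Since $\|g\|\le1.03\|v\|$, we obtain $\|e\|\ge r/2$. Now use $2t_+=|t|+t$ and (12):

$$\frac2n\sum_i(\psi_i)_+\ge S(w)\|e\|-0.12\,Q+0.67\,Q\ge\frac r2\big(S(w)+\|g\|\big)=\frac r2\,\nu(w)\bar\pi.$$

By (11), a step from a bad point reduces $\|e\|^2$ by at least $r^2\nu(w)^2/64$ in expectation. Here $\nu(w)>0$, because $g\ne0$.

*Counting the rounds.* The total reduction is at most $r^2$, so the expected number of rounds at bad points is at most $64\,\nu(w)^{-2}$. A round at any other point ends the stage with probability $1/n$, so the expected number of those rounds is at most $n$. Each round costs at most two iterations in conditional expectation. □

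**Lemma 3.** *Almost surely, every stage ends and*

$$\Psi_{t+1}\le\Psi_t-\frac\tau{10}\Big(\|\nabla F(w^{(t)})\|^2+\xi_t^2\Big).\tag{13}$$

*Every iterate $z$ of stage $t$ satisfies*

$$F(z)-F^*\le3\Psi_t,\qquad\|\nabla F(z)\|\le2\max\{\xi_t,\|\nabla F(w^{(t)})\|\}.$$

*At any moment of stage $t$, the conditional expectation of the number of its remaining iterations is at most $5n+128\,\nu(w^{(t)})^{-2}$. All step-sizes satisfy $\eta_k\le1/L_{i_k}$.*

**Proof.** In a short stage, Lemma 1 shows that $\Psi$ decreases by at least $(\frac34-\frac1{78})\tau\xi^2$, while $\|g\|^2+\xi^2\le2.2\,\xi^2$. In a long stage, $\Psi$ decreases by at least $\tau\bar\delta/4$, while (8) and $\xi^2\le\bar\delta$ give $\|g\|^2+\xi^2\le2.2\,\bar\delta$. This proves (13).

Let $M=\max\{\xi,\|g\|\}$. Lemmas 1 and 2 give $\|z-w\|\le2.1\,\tau M$. By smoothness, $\|\nabla F(z)\|\le2M$ and $F(z)\le F(w)+3\tau M^2$. Since $\|g\|^2\le2L(F(w)-F^*)$, it follows that $F(z)-F^*\le3\Psi_t$.

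Finishing lines 1–3, or a round already begun, takes at most $3n$ iterations. Lemma 2 bounds the rest. Finally, the step-size in line 2 is at most $\tau/n\le1/L_i$, because $L_i\le nL$. □

We can now prove the main result.

**Theorem 1.** *Let $F$ be $\mu$-strongly convex, with minimizer $w^*$, and let $\kappa=L/\mu$. Suppose that the vectors $\nabla f_i(w^*)$ either all vanish or span $\mathbb R^d$. Then*

$$\nu\ge\frac{\nu(w^*)}{2\kappa}>0,\tag{14}$$

*and the iterates of Algorithm 1 satisfy, for every $k$,*

$$\mathbb E[F(w_k)-F^*]\le3\Psi_0\Big(1-\frac1{400\kappa}\Big)^{\lfloor k/N\rfloor},\qquad N=\lceil10n+256\,\nu^{-2}\rceil.\tag{15}$$

*Moreover, $F(w_k)-F^*$ converges to zero at a linear rate almost surely.*

**Proof.** Fix $w\ne w^*$ and put $\theta=L\|w-w^*\|$. The functions $G$ and $S$ are $L$-Lipschitz, and $\|\nabla F(w)\|\ge\theta/\kappa$.

If all gradients vanish at $w^*$, then $G(w)\le\theta$ and $\nu(w)\ge1/\kappa$. If they span $\mathbb R^d$, then $S_*:=S(w^*)>0$ and $\nu(w^*)\le1$. In that case

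$$\|\nabla F(w)\|+S(w)\ge\frac\theta\kappa+(S_*-\theta)_+\ge\frac{\max\{S_*,\theta\}}\kappa,$$

$$G(w)\le G(w^*)+\theta\le\frac{2\max\{S_*,\theta\}}{\nu(w^*)}.$$

This proves (14).

Strong convexity gives $\|\nabla F\|^2\ge2\mu(F-F^*)$, and $2\mu\tau\le1$. Hence (13) implies

$$\Psi_{t+1}\le\Big(1-\frac{\mu\tau}5\Big)\Psi_t=\Big(1-\frac1{200\kappa}\Big)\Psi_t.$$

Let $t(k)$ be the number of stages completed in the first $k$ iterations. Every $w^{(t)}$ lies in $\Omega$. By Lemma 3 and Markov's inequality, the current stage ends within the next $N$ iterations with conditional probability at least $1/2$. Therefore

$$\mathbb E\,\Psi_{t(k+N)}\le\Big(1-\frac1{400\kappa}\Big)\mathbb E\,\Psi_{t(k)}.$$

Since $F(w_k)-F^*\le3\Psi_{t(k)}$, we obtain (15).

For some $q<1$, the series $\sum_kq^{-k}(F(w_k)-F^*)$ thus has finite expectation. It is finite almost surely, which proves the last claim. □

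Three comments on Theorem 1 are in order.

- *Complexity.* An expected gap $\varepsilon\le\Psi_0$ requires $O((n+\nu^{-2})\,\kappa\log(3\Psi_0/\varepsilon))$ iterations. The algorithm does not know $\mu$ or $\nu$, nor which of the two cases holds.
- *Oscillations.* The bound holds for every iterate, without averaging. In the full-rank case $\nu(w^{(t)})\to\nu(w^*)$, so the factor $\kappa$ lost in (14) matters only in the initial stages.
- *Sampled decrease.* Since $\eta_k\le1/L_{i_k}$, every step also passes the Armijo test on the sampled loss with constant $1/2$.

The second result concerns non-convex problems. Its first assertion needs no bound on the variance or on the iterates.

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 1 satisfies $\nabla F(w_k)\to0$ almost surely. The expected number of iterations before an iterate with $\|\nabla F(w_k)\|\le\varepsilon$ is reached is at most*

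$$\frac{400L\Psi_0}{\varepsilon^2}\Big(5n+128\min\Big\{\frac1{\nu^2},\ \frac{\sup_\Omega G^2}{\varepsilon^2}\Big\}\Big).\tag{16}$$

*If $\Omega$ is compact and the component gradients span $\mathbb R^d$ at every stationary point in $\Omega$, then $\nu>0$ and (16) is $O(\varepsilon^{-2})$.*

**Proof.** Summing (13) gives

$$\sum_t\big(\|\nabla F(w^{(t)})\|^2+\xi_t^2\big)\le400L\Psi_0.$$

The first claim follows from the gradient bound in Lemma 3. Also, at most $400L\Psi_0/\varepsilon^2$ stages start with gradient norm above $\varepsilon$. In each of them $\nu(w^{(t)})\ge\max\{\nu,\varepsilon/\sup_\Omega G\}$, so Lemma 3 gives (16).

Under the last hypothesis, $\|\nabla F\|+S$ is continuous and positive on the compact set $\Omega$, and $G$ is bounded there. □

We next show that the rank condition in Theorem 1 cannot be weakened, even for a method that knows the whole problem. Lower bounds of the same order for permutations and constant step-sizes appear in [13,14].

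**Theorem 3.** *Let $b_1,\dots,b_n\in\mathbb R^d$ have zero sum and span a subspace other than $\{0\}$ and $\mathbb R^d$. Let $\eta_{\max}>0$. There are convex, $(1/\eta_{\max})$-smooth functions $f_i$, with $F$ strongly convex and $\nabla f_i(w^*)=b_i$, that have the following property. For every $w_0$ in an open half-space there is $c>0$ such that*

$$F(w_k)-F^*\ge\frac c{(k+2)^2}\qquad\text{for all }k,$$

*for every sequence (2) with step-sizes in $[0,\eta_{\max}]$.*

**Proof.** Choose orthonormal coordinates $w=(x,y)\in\mathbb R^{d-1}\times\mathbb R$ with the $y$-axis orthogonal to all $b_i$. Let $\lambda=1/(4\eta_{\max})$, let $\mathcal C=\{(x,y):\|x\|\le y\}$, and define

$$q(w)=\tfrac\lambda2\|w\|^2+\lambda\operatorname{dist}(w,\mathcal C)^2.$$

Since $\mathcal C$ is closed and convex, $q$ is $\lambda$-strongly convex and $3\lambda$-smooth. Set $f_i=q+\langle b_i,\cdot\rangle$ if $b_i\ne0$, and $f_i=0$ otherwise. Then $F$ is a positive multiple of $q$, so $w^*=0$ and $\nabla f_i(0)=b_i$.

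Let $\beta$ and $B$ be the smallest and largest nonzero values of $\|b_i\|/\lambda$. For $y>0$ we have $\operatorname{dist}(w,\mathcal C)^2=\frac12(\|x\|-y)_+^2$. Consider a step from such a point on a nonzero component, and put $a=\lambda\eta\le1/4$. For some $\theta\in[1,2]$,

$$x^+=(1-\theta a)x-ab_i/\lambda,\qquad y^+=(1-a)y+a(\|x\|-y)_+>0.$$

Consequently,

$$\|x^+\|^2\ge(1-4a)\|x\|^2-2aB\|x\|+a^2\beta^2,\qquad y^+\ge(1-2a)y+a\|x\|.$$

The quantity $W=2By+\|x\|^2$ therefore satisfies

$$W^+\ge(1-4a)W+a^2\beta^2.\tag{17}$$

A step on a zero component satisfies (17) with $a=0$.

Let $y_0>0$ and $c_0=\min\{2W_0,\beta^2/8\}$. We claim that $W_k\ge u_k:=c_0/(k+2)$. This holds at $k=0$. If it holds at $k$, then (17) gives

$$W_{k+1}\ge(1-4a)u_k+a^2\beta^2\ge u_k-\frac{4u_k^2}{\beta^2}\ge u_k\Big(1-\frac1{2(k+2)}\Big)\ge u_{k+1}.$$

Since $W_k\le2B\|w_k\|+\|w_k\|^2$, we get $\|w_k\|\ge\min\{1,u_k/(2B+1)\}$. Strong convexity of $F$ completes the proof. □

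**Corollary 1.** *Fix $b_1,\dots,b_n$ with zero sum. Consider all problems with convex $1$-smooth components, strongly convex $F$, and $\nabla f_i(w^*)=b_i$. The following are equivalent.*

1. *The span of the $b_i$ is $\{0\}$ or $\mathbb R^d$.*
2. *Algorithm 1, with $L_i=1$, converges linearly almost surely on every such problem from every starting point.*
3. *For every such problem and starting point, some sequence of indices and of step-sizes in $[0,1]$ makes (2) converge linearly.*

**Proof.** Theorem 1 gives $1\Rightarrow2$, the step-size bound in Lemma 3 gives $2\Rightarrow3$, and Theorem 3 gives $3\Rightarrow1$. □

The complexity in Theorem 1 contains the product $n\kappa$. Near the minimizer, Algorithm 2 separates these two factors. We use the following inequality of Pinelis [25, Theorem 3.5].

**Property 2.** *If $X_1,\dots,X_m$ are independent, centered random vectors in $\mathbb R^d$ with $\|X_j\|\le a$, then*

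$$\mathbb P\Big(\Big\|\frac1m\sum_jX_j\Big\|\ge t\Big)\le2e^{-mt^2/(2a^2)}.$$

**Theorem 4.** *Let every $f_i$ be $\mu$-strongly convex and $L$-smooth, let $\kappa=L/\mu$, and let $b_i=\nabla f_i(w^*)$. Suppose that $\Gamma,\omega>0$ satisfy*

$$\Gamma\ge2\max_i\|b_i\|,\qquad\frac1n\sum_i\langle b_i,u\rangle_+\ge\omega\Gamma\|u\|\quad\text{for all }u.$$

*Such constants exist exactly when the $b_i$ span $\mathbb R^d$. Let $\zeta=\omega/(600\kappa)$, $0<R\le\zeta\Gamma/L$ and $p\in(0,1)$. Set*

$$h=\frac{\zeta R}\Gamma,\quad U=\zeta R\Gamma,\quad J=\lceil3\kappa\rceil,\quad m=\Big\lceil\frac8{\zeta^2}\log\frac8p\Big\rceil,\quad K=\Big\lceil\frac4{\omega^2}\log\frac{1152\kappa^2J}p\Big\rceil.$$

*If Algorithm 2 starts within distance $R$ of $w^*$, then with probability at least $1-p$ it ends within distance $R/2$. It uses $5n+O(\kappa^3\omega^{-2}\log(2/p))$ iterations.*

**Proof.** The cost is $5n+m+J(m+3K)$, which has the stated form. We have $\omega\le1$ and $LR^2\le U$. Within distance $6R$ of $w^*$, every component gradient has norm at most $\Gamma/2+6LR\le\Gamma$.

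*Accuracy of a probe.* Let $F_{\mathcal N}$ be the mean loss over a list $\mathcal N$. A probe starting at $w$, with $\|w-w^*\|\le3R$, stays within distance $h\Gamma=\zeta R$ of $w$. The mean of the gradients it uses is thus within $L\zeta R$ of $\nabla F_{\mathcal N}(w)$. By (6),

$$|\delta_i-\langle\nabla f_i(w),\nabla F_{\mathcal N}(w)\rangle|\le\Gamma L\zeta R+\tfrac12Lh\Gamma^2\le2LU.\tag{18}$$

*The surrogate problem.* Let $\tilde w$ be the starting point, and put

$$c=\nabla F(\tilde w)-\nabla F_{\mathcal N}(\tilde w),\qquad\Phi=F_{\mathcal N}+\langle c,\cdot\rangle.$$

The two probes of line 2 start at most $\zeta R$ apart, and the inner product in (18) is $2L\Gamma$-Lipschitz in this region. Hence

$$|c_i-\langle\nabla f_i(\tilde w),c\rangle|\le6LU.\tag{19}$$

The vectors $c$ and $\nabla\Phi(w^*)$ are means of $m$ independent centered vectors, bounded by $2\Gamma$ and $2LR$ respectively. By Property 2, with probability at least $1-p/2$,

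$$\|c\|\le\zeta\Gamma,\qquad\|\nabla\Phi(w^*)\|\le\zeta LR.$$

Condition on a list $\mathcal N$ for which these hold. The minimizer $\hat w$ of $\Phi$ then satisfies $\|\hat w-w^*\|\le\zeta\kappa R\le R/8$.

*One round of line 3.* Suppose that the round starts at $u$ with $\|u-\hat w\|\le2R$, as the first round does. Let $u^+=u-\nabla\Phi(u)/L$. The standard bounds for a gradient step give

$$\|u^+-\hat w\|\le(1-1/\kappa)\|u-\hat w\|,\qquad\|u^+-u\|\le2R.$$

The prediction $a_i-(\delta_i+c_i)/L$ differs from $f_i(u^+)$ by at most $14U$. The contributions are:

- $2U$ from (18);
- $6U$ from (19);
- $4U$ from replacing $\nabla f_i(\tilde w)$ by $\nabla f_i(u)$ in (19), since $\|u-\tilde w\|\le4R$;
- $2U$ from the remainder in (6).

Thus $0\le s_i-f_i(u^+)\le28U$ for every $i$. The sweep does not depend on the list $I$. We may therefore regard all the targets as fixed before its independent indices are revealed.

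Let $z$ be the iterate after the probe and $e=z-u^+$. Initially $\|e\|\le3R$, and $\|u^+-w^*\|\le3R$. By convexity and Property 1, the subsequent steps never increase $\|e\|$, so $z$ stays within $6R$ of $w^*$. Convexity also gives

$$f_i(z)-s_i\ge\langle\nabla f_i(u^+),e\rangle-28U\ge\langle b_i,e\rangle-37U.$$

Let $e_0=R/(8\kappa)$, so that $37U\le\omega\Gamma e_0/2$. Whenever $\|e\|>e_0$, the mean of $(f_i(z)-s_i)_+$ is at least $\omega\Gamma\|e\|/2$. By Property 1 and Jensen's inequality, each step multiplies the expectation of $\|e\|^2\mathbf 1\{\|e\|>e_0\}$ by at most $1-\omega^2/4$. After $K$ steps,

$$\mathbb P(\|e\|>e_0)\le576\kappa^2\exp(-K\omega^2/4)\le\frac p{2J}.$$

*Conclusion.* Outside this event, the round ends within distance $(1-1/\kappa)\|u-\hat w\|+e_0\le2R$ of $\hat w$, so the argument applies to the next round. With total probability at least $1-p$, the final distance to $w^*$ is at most

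$$2R\exp(-3)+R/8+R/8<R/2.\qquad\square$$

Running $t$ stages, with $R$ halved each time and $p/t$ in place of $p$, gives distance at most $2^{-t}R$ with probability at least $1-p$. Ordinary SGD with prescribed step-sizes reaches the initial ball, with any fixed probability below one, in a number of iterations that does not depend on $n$ [26].

## 5. Application to classification problems

The experiments in [1] concern regularized linear classifiers,

$$f_i(w)=\phi(y_i\langle x_i,w\rangle)+\tfrac\lambda2\|w\|^2,\qquad y_i\in\{-1,1\},\quad\lambda>0.\tag{20}$$

We assume that the $x_i$ are not all zero. The data are *linearly separable* if some $u$ satisfies $y_i\langle x_i,u\rangle>0$ for all $i$. For strictly monotone losses, the rank condition follows from the failure of separability.

**Corollary 2.** *Let $\phi\ge0$ have a Lipschitz derivative that never vanishes. Suppose that the data are not linearly separable, and run Algorithm 1 on (20) from $w_0=0$. Then it reaches $\|\nabla F\|\le\varepsilon$ in $O(\varepsilon^{-2})$ expected iterations. If $\phi$ is convex, it converges linearly to the minimizer, in expectation and almost surely.*

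**Proof.** The iterates, their gradients and all minimizers of $F$ lie in $X=\operatorname{span}\{x_i\}$. We may therefore replace $\mathbb R^d$ by $X$.

Fix $w\in X$ and suppose that $u\in X$ is orthogonal to every $\nabla f_i(w)$. Then

$$\phi'(y_i\langle x_i,w\rangle)\,y_i\langle x_i,u\rangle=-\lambda\langle w,u\rangle\qquad\text{for all }i.$$

The derivative $\phi'$ has constant sign. If the right-hand side were nonzero, $u$ or $-u$ would separate the data. Hence $\langle x_i,u\rangle=0$ for all $i$, and $u=0$.

The component gradients thus span $X$ at every point. Since $F$ is coercive, $\Omega$ is compact and Theorem 2 applies. If $\phi$ is convex, then $F$ is strongly convex and Theorem 1 applies. □

This covers the logistic loss and the non-convex squared-sigmoid loss of [1]. For these losses one can take $L_i=\lambda+\|x_i\|^2\sup|\phi''|$.

## 6. Conclusions

The choice of sample and step-size, driven only by loss values and gradient norms, can make single-sample SGD converge linearly without interpolation. For smooth strongly convex sums and bounded step-sizes, the gradients at the minimizer guarantee this possibility exactly when their span is trivial or the whole space. The mechanism is to split the Armijo condition into a consistent system with one inequality per example.

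The results concern what iteration (2) can achieve, and we do not claim an advantage over variance-reduced methods. Full rank requires $n>d$, so the scalar table is larger than a stored gradient. The bounds depend on $\kappa$ less favorably than those of SVRG, and both algorithms need smoothness bounds. The analysis assumes exact arithmetic, and we report no numerical experiments.

Two questions remain open. The first is whether the smoothness bounds can be estimated during the run at no cost in complexity. The second is how far the additive term $\kappa^3\omega^{-2}$ in Theorem 4 can be reduced.
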